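# Stitching Side-Observations of Correlated Base-Arms: A Sharp Threshold for Bandits with Stochastic Availability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multi-armed bandits in which actions reveal overlapping sets of base-arms and are available only at random times. Policies based on linear programming (LP) estimate an action's reward by stitching together base-arm outcomes seen at different times. This step relies on independence. We determine its cost when the $N$ base-arms follow an unknown Ising model on a known graph of maximum degree $d$, with couplings of size at most $\beta$. When each play reveals a bounded number of neighborhoods, the worst-case number of observations per neighborhood needed to estimate an arbitrary bounded reward within $\varepsilon$ is

$$\tilde\Theta(1/\varepsilon^2)\ \text{ if }(d-1)\tanh\beta<1,\qquad \tilde\Theta(N+1/\varepsilon^2)\ \text{ if }(d-1)\tanh\beta>1 .$$

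Stitching is therefore possible at every correlation strength. Its price is additive and appears at the tree uniqueness threshold. We obtain an LP-based policy with logarithmic regret in both regimes. We also construct a problem with constant gaps whose regret is polylogarithmic in $N$ below the threshold and $\tilde\Omega(N)$ for every policy above it.

## I. Introduction

Side-observations allow a bandit policy to evaluate actions that it rarely plays. In the model of Buccapatnam et al. [1], each action reveals a set of *base-arms*, and its reward is a known function of some of them. An LP selects a cheap collection of actions that reveals every base-arm. Soni et al. [2] extend this approach to random *activation sets*, which describe the users who are online or the paths that are working.

These policies *stitch* their data: outcomes recorded at different times are assembled into one synthetic sample of an action. For independent base-arms the synthetic sample has the correct law. Hence $O(1/\varepsilon^2)$ observations of each base-arm determine any mean reward within $\varepsilon$, however many base-arms the reward involves.

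Independence is doubtful in the motivating applications, since friends influence each other and adjacent links share interference. Without it, stitching is biased. If two links almost always fail together and each works half of the time, a path through both works with probability about $1/2$. Stitching separate observations of the links gives $1/4$.

Side-observations do carry information about the dependence. Targeting a user reveals that user and all of their friends simultaneously. We ask whether such local views, collected at different times, can replace direct plays of an action whose reward depends on the whole network. Our main contributions are as follows:

- Below the tree uniqueness threshold, local views can be stitched at the independent rate, up to a logarithm.
- At every correlation strength, $\tilde O(N+1/\varepsilon^2)$ views of bounded size per neighborhood suffice. Learning the joint law would take order $N/\varepsilon^2$.
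- Everywhere above the threshold, the additive $N$ is necessary up to logarithms. This lower bound is information-theoretic.
- We derive upper and lower regret bounds for bandits with activation sets.

The first statement follows fairly directly from known mixing results. The second and third are the main work of the paper.

## II. Related Works

**Side-Observation:** Feedback graphs were introduced in [3], and their minimax regret with self-loops is characterized up to logarithms in [4]. There, a side-observation is a complete reward sample, so no stitching occurs. The bipartite model of [1], [2] permits stitching and uses independent base-arms.

**Stochastic Availability:** Sleeping bandits are studied in [5]. Graph feedback with random contexts is treated in [6], again with complete reward samples. We use the activation sets and the two-phase policy design of [2].

**Inference in Ising Models:** Divergences between Markov random fields can be bounded through their local marginals [7]. Learning the whole law in total variation, however, takes order $N/\varepsilon^2$ samples [8]. Fewer suffice for low-order marginals of trees [9] and for Lipschitz observables at high temperature [10]. *Computational* phase transitions are known for testing with conditional samples [11] and for learning to sample [12]. We know of no earlier characterization of the number of separate local views needed for arbitrary bounded functions.

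**Borrowed Techniques:** We use the mixing theorem of [13] and a coupling argument in the style of [14]. Removing bias with imaginary Gaussian noise goes back at least to [15]. Our conversion of bits to Gaussians combines rejection sampling, as in [16], with known Bernoulli factories [17], [18]. The lower bound uses Sly's phase gadget [19] in the form given in [20]. Circuits have been encoded in Markov random fields before [21], and our use of Fourier coefficients to hide a table is similar in spirit to Forrelation [22].

## III. Problem Formulation

There are $N\ge2$ base-arms and $K$ actions. At each time $t$, an activation set $\mathcal K_a$ is drawn independently with known probability $p_a>0$, and the policy plays some $j\in\mathcal K_a$. It observes $X_i(t)$ for $i\in\mathcal C_j$. It receives $f_j(X(t))\in[0,1]$, where $f_j$ is known and depends only on coordinates in $\mathcal C_j$.

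### A. Side-information model

Let $H$ be a known graph on the base-arms with maximum degree at most $d$, where $d\ge3$. The vectors $X(t)\in\{\pm1\}^N$ are i.i.d. and independent of the activation sets. Their law is

$$P(x)\propto\exp\Big(\sum_i h_ix_i+\sum_{ik\in H}J_{ik}x_ix_k\Big),\qquad |h_i|\le1,\quad |J_{ik}|\le\beta,$$

with unknown $h$ and $J$. We call this class $\mathcal I(H,\beta)$. The tree uniqueness threshold is $\beta_c=\operatorname{artanh}(1/(d-1))$.

Write $\partial i$ for the neighbors of $i$, and $\bar\partial i=\partial i\cup\{i\}$ for its *neighborhood*. A set *covers* $i$ if it contains $\bar\partial i$. Let $\mathcal P_i$ be the set of actions $j$ for which $\mathcal C_j$ covers $i$. In the social network model of [2], targeting user $i$ reveals exactly $\bar\partial i$.

### B. Objective

Let $\mu_j=\mathbb E_Pf_j$ and $\Delta_{j,a}=\max_{k\in\mathcal K_a}\mu_k-\mu_j$. The regret is $R(T)=\sum_{t\le T}\Delta_{j_t,a_t}$. Let $\Delta_{\min}$ be the smallest difference between the best and second-best means in an activation set, with value zero in case of a tie.

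Positive constants $c,C$ depend only on $d$ and $\beta$, and may change from line to line. A tilde hides powers of logarithms of $N$ and of the inverse accuracy.

## IV. LP Sampling Problem

Let $z_{j,a}$ be the probability of playing $j$ when $\mathcal K_a$ is active. We maximize the rate at which the least covered base-arm is covered:

$$\max_{z\ge0}\ v\quad\text{s.t.}\quad\sum_ap_a\sum_{j\in\mathcal K_a\cap\mathcal P_i}z_{j,a}\ge v\ \ \forall i,\qquad\sum_{j\in\mathcal K_a}z_{j,a}=1\ \ \forall a.\tag{1}$$

Any feasible $z$ induces a *plan*, that is, a distribution of the revealed set $S$. Two parameters describe a plan:

- Its *rate* is $v=\min_i\Pr(S\text{ covers }i)$.
- Its *width* $W$ is the largest number of base-arms covered by a set in its support. In the social network model, $W\le d+1$.

The expected regret of $1/v$ steps of the plan is

$$\Gamma=\frac1v\sum_a\sum_{j\in\mathcal K_a}p_az_{j,a}\Delta_{j,a}.$$

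Our bounds hold for any feasible $z$ of positive rate. When $H$ has no edges, the normalized LP solution of [2] is feasible and gives $\Gamma\le\sum_{a,j}\gamma_{j,a}\Delta_{j,a}$, where $\gamma_{j,a}$ are the coefficients in [2, Theorem 1].

## V. Stitch-LP Policy

### A. Stitching Explained

A *record* is a pair $(S,X_S)$, where $S$ is drawn from the plan and $X\sim P$ independently. In $n/v$ records, each base-arm is covered at least $n$ times on average.

The *stitching complexity* $n^*(N,W,\varepsilon)$ is the least positive integer $n$ with the following property. For every graph $H$, every plan of rate $v>0$ and width at most $W$, and every $f:\{\pm1\}^N\to[0,1]$, some randomized estimator $\hat\mu$ based on $\lceil n/v\rceil$ independent records satisfies

$$\Pr(|\hat\mu-\mathbb E_Pf|\le\varepsilon)\ge3/4\qquad\text{for all }P\in\mathcal I(H,\beta).$$

Appendix A constructs two estimators. The first runs a Gibbs sampler whose updates are replayed from the records. The second solves a calibration equation after adding imaginary noise to the data.

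### B. Stitch-LP Explained

The policy first samples from the plan and eliminates actions in all activation sets together. It then treats the sets separately.

**Algorithm 1: Stitch-LP policy**

1. **Input:** $z$, the horizon $T$, and a switching round $\bar m\in\{1,2,\dots,\infty\}$.
2. Set $\mathcal B_a=\mathcal K_a$ for all $a$, and $b=\lceil8\log(2KT^2)\rceil$.
3. For $m=1,\dots,\bar m$, while some $|\mathcal B_a|>1$:
   - Play according to $z$ for $b$ batches of $\lceil n^*(N,W,2^{-m})/v\rceil$ steps.
   - For each action $j$, let $\hat\mu_j$ be a median of its $b$ stitched estimates.
   - Delete from each $\mathcal B_a$ all $j$ with $\hat\mu_j<\max_{k\in\mathcal B_a}\hat\mu_k-2^{1-m}$.
4. Run a separate copy of UCB1 [23] on each $\mathcal B_a$.

The policy stops at time $T$. The explicit upper bounds of Theorem 1 may be used in place of $n^*$.

## VI. Theoretical Result

**Assumption 1.** The vector $z$ has positive rate. Such a vector exists whenever every base-arm is covered by an action in some activation set.

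**Theorem 1 (Stitching complexity).** *Let $1\le W\le N$, $0<\varepsilon\le1/2$ and $L=\log(2N/\varepsilon)$.*

*(a) If $\beta<\beta_c$, then $n^*\le CL/\varepsilon^2$.*

*(b) For every $\beta$, $n^*\le C\big(NL^2+\sqrt W\,L/\varepsilon^2\big)$.*

*(c) If $\varepsilon\le1/16$, then $n^*\ge c/\varepsilon^2$. If also $\beta>\beta_c$ and $W\ge d+1$, then $n^*\ge cN/\log^CN$.*

*Proof.* (Sketch) For (a), each Gibbs update consumes one recorded outcome, and the sampler mixes after $O(L)$ updates per site. For (b), we construct an estimator that is Lipschitz in the data and holomorphic up to a negligible error. The first property bounds its variance. The second removes its bias under circular complex noise. The second bound in (c) follows from Theorems 2 and 3. See Appendix A for the full proof. ∎

**Theorem 2 (Regret upper bound).** *Let $\bar\varepsilon=\max\{2^{-\bar m},\Delta_{\min}/8\}$. Under Assumption 1, Stitch-LP satisfies*

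$$\mathbb E[R(T)]\le C\,\Gamma\,n^*(N,W,\bar\varepsilon)\log\frac2{\bar\varepsilon}\,\log(2KT)+\sum_a\sum_{j:\,0<\Delta_{j,a}\le2^{2-\bar m}}\Big(\frac{8\log T}{\Delta_{j,a}}+5\Delta_{j,a}\Big)+1 .$$

*Proof.* (Sketch) With high probability, round $m$ removes every action whose gap exceeds $2^{2-m}$. See Appendix B. ∎

**Theorem 3 (Regret lower bound).** *Let $\beta>\beta_c$. For every sufficiently large $N$, there is a problem with $K\le2N$, $W\le d+1$ and $\Gamma\le2$ that has the following property. For every policy and every $T\ge N^2$, some $P\in\mathcal I(H,\beta)$ with $\Delta_{\min}\ge0.4$ gives*

$$\mathbb E[R(T)]\ge N/\log^CN .$$

*This holds even if the policy knows all the couplings.*

*Proof.* (Sketch) Above the threshold, the network can implement a circuit. Weak unknown fields store a large table of signs in this circuit, and a parity relation in the table identifies the best action. Each neighborhood gives only a noisy measurement of at most two Fourier coefficients of the table. The relation stays hidden for $N/\log^CN$ observations per neighborhood. See Appendix C. ∎

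To interpret these results, take bounded $W$, $\bar m=\infty$ and $\Delta_{\min}>0$. The coefficient of $\log(2KT)$ in Theorem 2 is then

$$\tilde O\big(\Gamma/\Delta_{\min}^2\big)\ \text{ for }\beta<\beta_c,\qquad\tilde O\big(\Gamma\,(N+1/\Delta_{\min}^2)\big)\ \text{ for every }\beta .$$

Thus the LP continues to control the regret under correlation, and Theorem 3 shows that the term $\Gamma N$ is necessary.

On the problem of Theorem 3, Stitch-LP has regret $O(\log N\log(NT))$ whenever the coupling bound is a constant below $\beta_c$ and $\Delta_{\min}\ge0.4$. Independent base-arms can produce the same gaps as the hard laws, up to $o(1)$. The separation is therefore caused by the dependence.

## VII. Conclusion and Future Work

We determined, up to logarithms, the cost of stitching views of bounded width from Ising base-arms on both sides of the uniqueness threshold. Several questions remain. We do not treat $\beta=\beta_c$, and we do not prove that the factor $\sqrt W$ is necessary. The estimator in Theorem 1(a) is efficient, whereas the one in (b) sums over all configurations. The lower bound is for a worst-case graph, and it uses random availability to spread observations evenly. Whether it persists when every user can be targeted at will is open.

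## References

[1] S. Buccapatnam, F. Liu, A. Eryilmaz, N. B. Shroff, "Reward maximization under uncertainty: Leveraging side-observations on networks," *JMLR*, 2018.

[2] A. Soni, P. Ju, A. Eryilmaz, N. B. Shroff, "An LP-based sampling policy for multi-armed bandits with side-observations and stochastic availability," arXiv:2603.26647.

[3] S. Mannor, O. Shamir, "From bandits to experts: On the value of side-observations," *NeurIPS*, 2011.

[4] T. Kocák, A. Carpentier, "Online learning with feedback graphs: The true shape of regret," *ICML*, 2023.

[5] R. Kleinberg, A. Niculescu-Mizil, Y. Sharma, "Regret bounds for sleeping experts and bandits," *Machine Learning*, 2010.

[6] R. Huang, Z. Huang, "Nearly tight bounds for cross-learning contextual bandits with graphical feedback," arXiv:2502.04678.

[7] M. Ding, C. Daskalakis, S. Feizi, "GANs with conditional independence graphs: On subadditivity of probability divergences," *AISTATS*, 2021.

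[8] L. Devroye, A. Mehrabian, T. Reddad, "The minimax learning rates of normal and Ising undirected graphical models," *Electron. J. Statist.*, 2020.

[9] G. Bresler, M. Karzand, "Learning a tree-structured Ising model in order to make predictions," arXiv:1604.06749.

[10] C. Rouzé, D. Stilck França, "Learning quantum many-body systems from a few copies," arXiv:2107.03333.

[11] A. Blanca, Z. Chen, D. Štefankovič, E. Vigoda, "Complexity of high-dimensional identity testing with coordinate conditional sampling," *COLT*, 2023.

[12] A. Risteski, T.-D. Vuong, "A computational phase transition for learning-to-sample from Ising models," arXiv:2605.24752.

[13] Z. Chen, K. Liu, E. Vigoda, "Optimal mixing of Glauber dynamics: Entropy factorization via high-dimensional expansion," *STOC*, 2021; arXiv:2011.02075.

[14] X. Chen, X. Zhang, "A near-linear time sampler for the Ising model with external field," *SODA*, 2023.

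[15] L. A. Stefanski, "Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models," *Comm. Statist. Theory Methods*, 1989.

[16] M. Brennan, G. Bresler, W. Huleihel, "Reducibility and computational lower bounds for problems with planted sparse structure," *COLT*, 2018.

[17] J. Wästlund, "Functions arising by coin flipping," technical report, 1999.

[18] S. Dughmi, J. Hartline, R. Kleinberg, R. Niazadeh, "Bernoulli factories and black-box reductions in mechanism design," *STOC*, 2017.

[19] A. Sly, "Computational transition at the uniqueness threshold," *FOCS*, 2010.

[20] J.-Y. Cai, A. Galanis, L. A. Goldberg, H. Guo, M. Jerrum, D. Štefankovič, E. Vigoda, "#BIS-hardness for 2-spin systems on bipartite bounded degree graphs in the tree non-uniqueness region," *JCSS*, 2016; arXiv:1311.4451.

[21] A. Bogdanov, E. Mossel, S. Vadhan, "The complexity of distinguishing Markov random fields," *RANDOM*, 2008.

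[22] S. Aaronson, A. Ambainis, "Forrelation: A problem that optimally separates quantum from classical computing," *STOC*, 2015.

[23] P. Auer, N. Cesa-Bianchi, P. Fischer, "Finite-time analysis of the multiarmed bandit problem," *Machine Learning*, 2002.

## Appendix A: Proof of Theorem 1

Write $P\propto e^{\langle\theta,\phi\rangle}$, where $\phi$ lists the $D\le CN$ *features* $x_i$ and $x_ix_k$ for $ik\in H$. Let $w=\mathbb E_P\phi$. For $y\in\{\pm1\}^{\partial i}$, let $\lambda_{i,y}=h_i+\sum_kJ_{ik}y_k$. Lemmas 1–4 are in Appendix D.

### A. Extracting independent bits

We use half of the $\lceil n/v\rceil$ records for each of two families of lists.

*Conditional lists.* Fix a proper $(d+1)$-coloring of $H$, and choose a uniform color for each record. For every covered $i$ of that color, append $X_i$ to the list indexed by $(i,X_{\partial i})$.

Condition on the revealed sets, the colors, and all spins outside the chosen color classes. This fixes the list lengths. By the Markov property, all listed bits are then independent, and those in list $(i,y)$ have mean $\tanh\lambda_{i,y}$. Each value of $X_{\partial i}$ has probability at least $c$. If $n\ge CL$, Chernoff's bound shows that all these lists have length at least $cn$ with probability at least $0.99$.

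*Feature lists.* A record reveals at most $(d+1)W$ features that involve a covered base-arm. Choose one uniformly, if there is one, and append its value to that feature's list. Given these choices, the listed bits are independent, with means given by $w$. If $n\ge CWL$, all these lists have length at least $cn/W$ with probability at least $0.99$.

### B. Proof of part (a)

Put $\kappa=1/(1-(d-1)\tanh\beta)$. Consider any model with maximum degree at most $d$, couplings bounded by $\beta$, and arbitrary fields. We claim that its laws given $X_i=1$ and $X_i=-1$ can be coupled with expected Hamming distance at most $1+\kappa\deg(i)\tanh\beta$.

We induct on the number of vertices. The two laws are models on $H-i$ whose fields differ by $2J_{ik}$ at each neighbor $k$. Change these fields one at a time. A change at $k$ moves the marginal of $X_k$ by at most $\tanh\beta$ in total variation, and it leaves the laws given $X_k$ unchanged. Since $k$ has degree at most $d-1$ in $H-i$, induction couples those laws at cost at most $1+\kappa(d-1)\tanh\beta=\kappa$. Each change therefore costs at most $\kappa\tanh\beta$, which proves the claim.

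Conditioning on spins gives a model of the same kind, so Lemma 1 applies. Run $\lceil C/\varepsilon^2\rceil$ independent Gibbs samplers for $CNL$ updates each, enough to come within $\varepsilon/2$ of $P$. To update $i$ when its neighbors equal $y$, use the next unused bit of list $(i,y)$.

With probability at least $0.99$, no site is updated more than $CL/\varepsilon^2$ times in total. Hence $n=CL/\varepsilon^2$ suffices to supply the bits. Chebyshev's inequality for the average of $f$ over the final states proves (a).

### C. Proof of part (b)

Let $\Lambda=\sqrt W$, $\delta=e^{-C_1L}$ and $n=\lceil C_2(NL^2+\Lambda L/\varepsilon^2)\rceil$. We choose $C_1$ large, then a constant $c_0$ small, and then $C_2$ large.

**1) Gaussian data.** Apply Lemma 2 to each feature list and to both halves of each conditional list. The parameters $h_i$ and $J_{ik}$ are distinct Fourier coefficients of $y\mapsto\lambda_{i,y}$. Reading each coupling from one endpoint therefore gives independent Gaussian errors. After adding noise to equalize the variances, we obtain, up to total variation $0.03$, independent vectors

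$$\theta^0,\theta^1\sim\mathcal N(\theta,\sigma^2I),\qquad w^1\sim\mathcal N(w,\Lambda^2\sigma^2I),$$

where

$$\sigma^2=\frac{C\log n}{n}\le c_0\min\Big\{\frac{\varepsilon^2}\Lambda,\frac1{NL}\Big\}.\tag{2}$$

Let $u=\Lambda\theta+w$. Add to $\Lambda\theta^1+w^1$ an independent, centered, purely imaginary Gaussian vector with the same covariance. The result is

$$\tilde u=u+\sqrt2\Lambda\sigma\xi,$$

where the real and imaginary parts of $\xi\in\mathbb C^D$ are independent standard Gaussian vectors.

Let $g_\infty(z)=e^z-1-z$. Multiplying it by a smooth bump on a small disk gives a smooth, $\frac12$-Lipschitz function $g:\mathbb C\to\mathbb C$. It equals $g_\infty$ on $|z|\le r_0$, for a small absolute constant $r_0>0$.

**2) A pilot law.** Let $P_0$ be the Ising law with parameter $\theta^0$. Put $U(x)=\langle\theta-\theta^0,\phi(x)\rangle$ and $\mathcal E=\{x:|U(x)|>r_0/10\}$. For each fixed $x$, we have $U(x)\sim\mathcal N(0,D\sigma^2)$. By (2), Gaussian tails and Markov's inequality, with probability at least $0.98$,

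$$\mathbb E_P[(1+e^{-U})\mathbf 1_{\mathcal E}]\le\delta\qquad\text{and}\qquad|\theta-\theta^0|\le1 .$$

Fix such a $\theta^0$. The function $\psi^*=\log(P/P_0)=U+\log\mathbb E_Pe^{-U}$ then satisfies

$$|\psi^*|\le r_0/4\text{ off }\mathcal E,\qquad\|\psi^*\|_\infty\le C\sqrt N,\qquad P(\mathcal E)\le\delta,\qquad P_0(\mathcal E)\le2\delta.\tag{3}$$

**3) The estimator.** Write $\mathbb E_0$ for expectation under $P_0$, and $\|\cdot\|$ for the $L^2(P_0)$ norm. Let $w_0=\mathbb E_0\phi$, $\bar\phi=\phi-w_0$ and $\Sigma=\mathbb E_0\bar\phi\bar\phi^\top$.

Let $V$ be the space of functions $\psi=\alpha_0+\alpha^\top\bar\phi$ with complex coefficients, normed by $\|\psi\|_*^2=\|\psi\|^2+\Lambda|\alpha|^2$. Since $|\bar\phi|\le2\sqrt D$ and $\Lambda\le N$,

$$\|\psi\|_\infty\le C\sqrt{N/\Lambda}\,\|\psi\|_*.\tag{4}$$

For a function $q$ and a vector $a\in\mathbb C^D$, define

$$\Pi q=\mathbb E_0q+\bar\phi^\top(\Lambda I+\Sigma)^{-1}\mathbb E_0[\bar\phi q],\qquad b(a)=\bar\phi^\top(\Lambda I+\Sigma)^{-1}(a-\Lambda\theta^0-w_0).$$

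With $\gamma=\mathbb E_0[\bar\phi q]$, we have $\|\Pi q\|_*^2=|\mathbb E_0q|^2+\gamma^*(\Lambda I+\Sigma)^{-1}\gamma$. Bessel's inequality gives the first of the following bounds, and the other two are direct:

$$\|\Pi q\|_*\le\|q\|,\qquad\|\Pi q\|_*\le C\sqrt N\,\mathbb E_0|q|,\qquad\|b(a)-b(a')\|_*\le|a-a'|/\sqrt\Lambda.\tag{5}$$

Consider the calibration equation

$$\psi=b(a)-\Pi g(\psi).\tag{6}$$

Its right side is a $\frac12$-contraction on $V$, so it has a unique solution $\psi(a)$. This solution is $2/\sqrt\Lambda$-Lipschitz in $a$. By the implicit function theorem, it is smooth in the real and imaginary parts of $a$. Define

$$F(a)=\mathbb E_0\big[f\cdot\big(1+\psi(a)+g(\psi(a))\big)\big].$$

**The estimator is $\operatorname{Re}F(\tilde u)$.** As a function of $\xi$, it is $C\sqrt\Lambda\,\sigma$-Lipschitz. By the Gaussian Poincaré inequality and (2), its variance is at most $Cc_0\varepsilon^2$. It remains to bound the bias.

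**4) Noiseless data.** The identities $\mathbb E_0e^{\psi^*}=1$ and $\mathbb E_0[\bar\phi e^{\psi^*}]=w-w_0$ say exactly that

$$\psi^*=b(u)-\Pi g_\infty(\psi^*).$$

By (3), $\mathbb E_0|g_\infty(\psi^*)-g(\psi^*)|\le C\sqrt N\delta$. The contraction property and (5) give

$$\|\psi(u)-\psi^*\|_*\le CN\delta,\qquad|F(u)-\mathbb E_Pf|\le CN\delta.\tag{7}$$

**5) Turning on the noise.** For $\zeta\in\mathbb C$, put $\psi_\zeta=\psi(u+\zeta\sqrt2\Lambda\sigma\xi)$ and $G_\zeta=g(\psi_\zeta)$. Below, $\mathbb E$ averages over $\xi$, and $\partial,\bar\partial$ are Wirtinger derivatives in $\zeta$. The Lipschitz bounds justify differentiating under $\mathbb E$.

The law of $\zeta\xi$ depends only on $|\zeta|$. At a real point $s>0$, the derivatives of $\mathbb E\psi_\zeta$ and $\mathbb EG_\zeta$ in the imaginary direction therefore vanish. Hence

$$\frac d{ds}\mathbb E\psi_s=2\,\mathbb E\bar\partial\psi_s,\qquad\frac d{ds}\mathbb EG_s=2\,\mathbb E\bar\partial G_s.\tag{8}$$

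Since $b$ is complex-affine and $\Pi$ is complex-linear, (6) and the chain rule give

$$\bar\partial\psi_s=-\Pi\bar\partial G_s,\qquad\bar\partial G_s=g_z(\psi_s)\,\bar\partial\psi_s+g_{\bar z}(\psi_s)\,\overline{\partial\psi_s}.$$

Here $|g_z|,|g_{\bar z}|\le\frac12$, and $g_{\bar z}=0$ on $|z|\le r_0$. By (4) and (2), $\|\partial\psi_s\|_\infty\le C\sqrt N\sigma|\xi|\le C|\xi|$. Absorbing the $g_z$ term into the left side yields

$$\|\bar\partial\psi_s\|_*\le\|\bar\partial G_s\|\le C|\xi|\,P_0(|\psi_s|>r_0)^{1/2}.\tag{9}$$

Let $[0,s_1]$ be the largest initial interval in $[0,1]$ on which $\|\mathbb E\psi_s-\psi^*\|_\infty\le r_0/4$. It is nonempty by (7).

Fix $s\le s_1$ and $x\notin\mathcal E$. The variable $\psi_s(x)$ has mean of modulus at most $r_0/2$, and it is $C\sqrt N\sigma$-Lipschitz in $\xi$. Gaussian concentration gives

$$\Pr(|\psi_s(x)|>r_0)\le4e^{-c/(N\sigma^2)}\le\delta .$$

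Thus $\mathbb E\,P_0(|\psi_s|>r_0)\le3\delta$. By Cauchy–Schwarz, the right side of (9) has expectation at most $C\sqrt{N\delta}$. Integrating (8), and using (4) and (7),

$$\|\mathbb E\psi_{s_1}-\psi^*\|_\infty\le CN^2\sqrt\delta<r_0/4 .$$

Continuity forces $s_1=1$. Integrating both identities in (8) over $[0,1]$ now gives $|\mathbb EF(\tilde u)-F(u)|\le C\sqrt{N\delta}$. Together with (7), this makes the bias at most $\varepsilon/2$.

By Chebyshev's inequality, the error exceeds $\varepsilon$ with probability at most $0.1$. Adding the failure probabilities of steps 1 and 2 proves (b).

### D. Proof of part (c)

Take an edgeless graph, the plan that reveals a uniform singleton, and $f=(1+x_1)/2$. Consider two laws that differ only in $\Pr(X_1=1)=\frac12\pm2\varepsilon$. Their $nN$ records have KL divergence at most $Cn\varepsilon^2$. Pinsker's inequality gives $n^*\ge c/\varepsilon^2$.

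Now let $\beta>\beta_c$. Apply Theorem 2, with $\bar m=4$ and $T=N^2$, to the problem of Theorem 3. The double sum is empty, so

$$N/\log^CN\le C\,n^*(N,d+1,1/16)\log N+1 .$$

Monotonicity of $n^*$ in $W$ and $\varepsilon$ completes the proof, with small $N$ absorbed into $c$. The proofs of Theorems 2 and 3 do not use part (c). ∎

## Appendix B: Proof of Theorem 2

By Hoeffding's inequality, a median in round $m$ has error above $2^{-m}$ with probability at most $e^{-b/8}$. There are $K$ actions and at most $T$ rounds. All medians are therefore accurate except with probability $1/T$, and the exceptional event contributes at most $1$ to the expected regret.

Suppose all medians are accurate. Then no optimal action is deleted, and every survivor of round $m$ has gap at most $2^{2-m}$. Every executed round consequently has $2^{-m}\ge\bar\varepsilon$. The sampling phase lasts at most

$$2b\,n^*(N,W,\bar\varepsilon)\log_2(1/\bar\varepsilon)/v$$

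steps. This bound is deterministic, and each sampling step has conditional expected regret $v\Gamma$. This gives the first term.

Each copy of UCB1 then runs for at most $T$ steps on fresh i.i.d. rewards. By [23, Theorem 1], a survivor with gap $\Delta>0$ contributes at most $8\log T/\Delta+(1+\pi^2/3)\Delta$. This gives the second term. ∎

## Appendix C: Proof of Theorem 3

Let $M=2^r$ and $\ell=2r^5+1$. The graph below has at most $Mr^C$ vertices. Take the largest $r$ for which this bound is at most $N$, and pad with isolated vertices of field zero. Then $M\ge N/\log^CN$. Throughout, $o(1)$ refers to $N\to\infty$.

### A. Construction of the problem

*Circuit.* The inputs are $\omega=(k,g,b)$. They consist of an address $k\in\{\pm1\}^r$, masks $g\in\{\pm1\}^r$, and signs $b_\nu$ for $\nu\in[r]\times\{1,2\}$. A *gate* defines a new node as a copy of one earlier node or as a product of two. Each node $B$ thus has a *label* $\mathsf L_B(\omega)$, which is a product of inputs.

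Write $\chi_U(k)=\prod_{l\in U}k_l$. For each $\nu=(l,i)$, we do the following.

1. Run through the subsets $U\subseteq[r]$ in Gray code order, starting from $\varnothing$. Compute the labels $b_\nu\chi_U(k)$, using one product with an address bit per step.
2. Attach to each of these $M$ nodes a *wire* of $\ell$ successive copies.
3. Compute the *output* $(b_\nu g_l)g_{l+1}$ by two products, where $g_{r+1}=g_1$.

Address and mask bits are distributed by binary trees of copies. Every node then belongs to at most three gates. For distances in the circuit, two nodes are adjacent if they share a gate.

*Graph.* Replace each node by a *block* from Lemma 3, with $4\ell$ terminals and a sufficiently small constant $\epsilon_0$. Divide the terminals into four *ports* of size $\ell$.

Each gate uses its own port in each of its blocks, and it joins corresponding terminals of these ports. A copy gate uses $\ell$ edges of coupling $\beta$. A product gate uses $\ell$ connectors from Lemma 4. After the connector spins are summed out, each join contributes a factor proportional to $1+\lambda\prod\tau$. Here the product is over its two or three terminals, and $\lambda\in(0,1)$ is a constant for each type of gate.

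The resulting graph $H$ has maximum degree at most $d$. Call the resulting Ising law $P_\circ$.

Every block has a free port. For $\pi=(\nu,U)$, the *probe* $X_\pi$ is one terminal in a free port of the last block of the corresponding wire. Its label is $\mathsf L_\pi=b_\nu\chi_U(k)$.

*Actions.* There are two kinds.

- User $i$ reveals $\bar\partial i$ and has reward $(1+X_i)/2$.
- Campaign $j\in\{1,2\}^r$ reveals a fixed free port of each output block $(l,j_l)$, $l\in[r]$. Its reward is $1$ if the product of the $r$ port majorities is $+1$, and $0$ otherwise.

With probability $1/N$, the activation set consists of all $M$ campaigns. Otherwise, it consists of one uniformly chosen user.

We have $K\le2N$. Campaigns cover no base-arm, so $W\le d+1$. Also $v\ge(N-1)/N^2$, and only campaigns can incur regret, so $\Gamma\le2$.

### B. Structure of the base law

Let $Q$, $\rho$ and $\xi$ be as in Lemma 3. Given $X\sim P_\circ$, draw independent *phases* $y_B\in\{\pm1\}$ with probabilities proportional to $Q(y_B\tau_B)$, where $\tau_B$ are the terminals of $B$. Put $\eta_B=y_BX_B$. For a gate $G$, put $e_G=\prod_{B\in G}y_B$.

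Identify $\omega$ with the phases of the input blocks. The map $y\mapsto(\omega,e)$ is a bijection. After the connectors are summed out, the joint weight depends only on $(e,\eta)$. Hence **$\omega$ is uniform and independent of $(e,\eta)$**. In particular, every probe has mean zero under $P_\circ$.

The weight of $e$ and the terminal coordinates of $\eta$ is proportional to

$$\prod_BQ(\eta_B)e^{\xi(\eta_B)}\ \prod_G\ \prod_{\text{joins of }G}\Big(1+\lambda e_G\prod\eta\Big).\tag{10}$$

Given these variables, the block interiors are independent, and each depends only on its own terminals.

Group the variables in (10) as follows. Each $e_G$ forms one group with the ports used by $G$, and each free port forms a group by itself. Without the factors $e^\xi$, the groups would be independent. With them, each group interacts with at most nine others. Its conditional law is within a factor $e^{\pm6\epsilon_0}$ of its law in the independent model. For small $\epsilon_0$, this has three consequences.

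**(i)** Each event $e_G=-1$ has probability at most $Ce^{-c\ell}$. Indeed, its odds in the independent model are $\big((1-\lambda\rho^{|G|})/(1+\lambda\rho^{|G|})\big)^\ell$. By Hoeffding's inequality, the same bound holds for a negative majority of $\eta$ on a free port.

**(ii)** The means $\rho_\pi=\mathbb E\eta_\pi$ are at least $\rho/2$.

**(iii)** If two sets of blocks are at distance at least $\ell/3$, their $\eta$-variables are independent up to total variation $CN2^{-\ell/3}$.

Statement (iii) follows by Dobrushin's argument. Any two conditional laws of a group differ by at most $1/18$ in total variation. Optimally couple the group updates of two Gibbs samplers with different boundary conditions. In a stationary coupling, each free group's disagreement probability is at most half the largest such probability among its neighbors. It therefore decays geometrically with distance.

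A *view* $O$ is the set revealed by an action. Views of padding vertices carry no information, and we ignore them. Any other neighborhood is generated by a fixed random rule from the spins of one block or of the blocks of one gate. A campaign view is read from its $r$ output blocks. In either case, call these *the blocks of $O$*.

Distinct probes are at distance at least $2\ell$. Hence at most one probe is within distance $\ell/3$ of the blocks of $O$. If there is one, call it $\pi(O)$. In that case, all blocks of $O$ carry its label. Campaigns have no such probe.

Define the *ideal base law* of $(X_O,(X_\pi)_\pi)$ as follows:

- Draw $\omega$ uniformly, and give each block the phase $\mathsf L_B(\omega)$.
- Independently, draw $\eta$ on the blocks of $O$ and at $\pi(O)$ from its true joint law.
- Draw all other $\eta_\pi$ independently, with means $\rho_\pi$.

By (i), and by (iii) applied once per probe, this law is within total variation $e^{-c\ell}$ of the true one.

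### C. The unknown fields

A *table* $s$ consists of functions $s_\nu:\{\pm1\}^r\to\{\pm1\}$. For a probe $\pi=(\nu,U)$ and a campaign $j$, put

$$\hat s_\pi=\frac1M\sum_ks_\nu(k)\chi_U(k),\qquad\bar s_j=\frac1M\sum_k\prod_{l=1}^rs_{(l,j_l)}(k).$$

Draw a campaign $j^*$ uniformly. Then draw $s$ uniformly subject to $\bar s_{j^*}=1$.

Each $s_\nu$ is marginally uniform. Every $\hat s_\pi$, and every $\bar s_j$ with $j\ne j^*$, is an average of $M$ independent fair signs. Call $s$ *regular* if all these averages have absolute value at most $r/\sqrt M$. This has probability $1-o(1)$.

For regular $s$, obtain $P_s$ from $P_\circ$ by placing a field $h_\pi$ on each probe, where

$$\rho_\pi\tanh h_\pi=\tanh(r\hat s_\pi).\tag{11}$$

Then $h_\pi=r\hat s_\pi/\rho_\pi+O(r^6M^{-3/2})$, so $P_s\in\mathcal I(H,\beta)$. Equivalently, $P_s$ reweights $P_\circ$ by $\Psi_s(x)=\exp(\sum_\pi h_\pi x_\pi)$. Reweighting the ideal base law by $\Psi_s$ defines the *ideal law* of a view.

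We check that the approximation survives this reweighting. Fix the probe values $x$. By Parseval's identity, $\sum_Urx_\pi\hat s_\pi/\rho_\pi$ is a linear form in the signs $s_\nu(k)$ whose squared coefficients sum to at most $4r^2/\rho^2$. Hölder's inequality over the $2r$ values of $\nu$ gives

$$\mathbb E_s\big[\Psi_s(x)\mathbf 1\{s\text{ regular}\}\big]\le e^{Cr^4}.$$

Also $\mathbb E_{P_\circ}\Psi_s\ge1$ by Jensen's inequality. For nonnegative vectors $a,a'$, the total variation between their normalizations is at most $\|a-a'\|_1/\|a\|_1$. The distance between the true and ideal laws of a view, integrated over regular $s$, is therefore at most $2e^{Cr^4-c\ell}$.

Call $s$ *good* if it is regular and every view is within $N^{-3}$ of its ideal law. Since $\ell>r^5$, Markov's inequality and a union bound show that $s$ is good with probability $1-o(1)$.

### D. The ideal observations

By (11) and Fourier inversion, the ideal weight of $\omega$ is

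$$\prod_\pi(\cosh h_\pi+\rho_\pi\mathsf L_\pi\sinh h_\pi)\ \propto\ \exp\Big(r\sum_\pi\hat s_\pi\mathsf L_\pi\Big)=\exp\Big(r\sum_\nu b_\nu s_\nu(k)\Big).$$

Put $\gamma=\tanh r$. Then $k$ and $g$ are independent and uniform. Given them, the $b_\nu$ are independent with means $\gamma s_\nu(k)$. In particular, $\mathbb E\mathsf L_\pi=\gamma\hat s_\pi$, and every other label in the circuit has mean zero.

*Campaigns.* Because of the masks, the $r$ output labels of campaign $j$ are uniform given their product. That product has mean $\gamma^r\bar s_j$. The view is therefore a known randomization of a single bit with this mean.

By (i), $\mu_j=(1+\gamma^r\bar s_j)/2+o(1)$ for good $s$. Thus $\mu_{j^*}=1-o(1)$, all other campaigns have mean $\frac12+o(1)$, and $\Delta_{\min}\ge0.4$. Independent base-arms with field $1$ on the ports of $j^*$, and field zero elsewhere, give the same campaign means up to $o(1)$.

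*Neighborhoods.* Let $I(O)$ be the set of probes whose label is carried by a block of $O$. Then $|I(O)|\le2$, and each probe belongs to $I(O)$ for at most $r^C$ neighborhoods.

The labels of the blocks of $O$, together with the constant $1$, form a group under multiplication. Relative to uniform $\omega$, their joint density is therefore

$$1+\gamma\sum_{\pi\in I(O)}\hat s_\pi\mathsf L_\pi.\tag{12}$$

If $\pi(O)$ does not exist, then given the labels, $\eta$ keeps its base law. If $\pi=\pi(O)$ exists and its label equals $y$, the conditional density of $\eta$ relative to its base law is

$$\frac{1+y\eta_\pi\tanh h_\pi}{1+y\rho_\pi\tanh h_\pi}=1+\Big(\frac{\eta_\pi}{\rho_\pi}-1\Big)\frac{1-e^{-2yr\hat s_\pi}}2.\tag{13}$$

We can now simulate a neighborhood from at most three independent draws $Z\sim\mathcal N(\hat s_\pi,r^{-6})$ with $\pi\in I(O)$. In (12), replace each $\hat s_\pi$ by a draw $Z$. In (13), replace $e^{-2yr\hat s_\pi}$ by $e^{-2yrZ-2r^{-4}}$, using a fresh draw.

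These replacements are unbiased, and both expressions still integrate to one. Both are nonnegative when all draws satisfy $|Z|\le r^{-2}$. In that case, sample the labels and then $\eta$ from them. Otherwise, output anything.

For regular $s$, the exceptional event has probability $O(e^{-r^2/8})$, and the substituted expressions have bounded second moments. By Cauchy–Schwarz, the total variation error is $O(e^{-r^2/16})=o(N^{-2})$ per view.

### E. Regret analysis

Let $n_0=\lfloor M/r^{C_3}\rfloor$ for a large constant $C_3$, and consider the first $Nn_0\le N^2$ steps. With probability $1-o(1)$, each user appears at most $2n_0$ times, and the number of campaign steps lies in $[n_0/2,2n_0]$. Fix such an activation sequence.

Let $\mathcal H$ be the event that $j^*$ is played during these steps. For good $s$, each of the following modifications changes $\Pr(\mathcal H)$ by $o(1)$.

1. Replace every view by its ideal law. This costs at most $1/N$.
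2. Replace the bit behind each campaign view by a fair bit. The feedback of $j^*$ cannot affect $\mathcal H$. For the other campaigns, the total KL divergence is $O(n_0r^2/M)=o(1)$.
3. Simulate all neighborhoods from Gaussian draws as above.

The modified experiment is defined for every table. It accesses $(j^*,s)$ only through $q=r^Cn_0$ draws from $\mathcal N(\hat s_\pi,r^{-6})$ for each $\pi$. Choose $C_3$ so that $qr^6\le M/16$.

The sample means of these draws are sufficient statistics. After Fourier inversion, they are the entries $s_\nu(k)$ plus independent Gaussian errors of variance at least $16$. The two possible laws of such a noisy entry are within total variation $1/4$. The data can therefore be generated from an experiment that reveals each table entry independently with probability $1/4$ and erases it otherwise.

The revealed entries are independent fair signs unless, for some address $k$, all $r$ entries $s_{(l,j^*_l)}(k)$ are revealed. This has probability at most $M4^{-r}=1/M$. Up to this error, the modified experiment is independent of $j^*$. Its at most $2n_0$ campaign plays thus include $j^*$ with probability at most $(2n_0+1)/M=o(1)$.

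Consequently, with probability $1-o(1)$, the table is good and the policy makes at least $n_0/2$ plays with gap at least $0.4$. Some good table therefore gives

$$\mathbb E[R(T)]\ge n_0/10\ge N/\log^CN .\qquad∎$$

## Appendix D: Supplementary Material

**Lemma 1 ([13, Theorem 1.9]).** *Let $P\in\mathcal I(H,\beta)$. Suppose that, under every conditioning of a set of spins and for every free vertex $i$,*

$$\sum_{k\ne i}\big|\Pr(X_k=1\mid X_i=1)-\Pr(X_k=1\mid X_i=-1)\big|\le\kappa' .$$

*Then the Gibbs sampler that updates a uniformly chosen site is within total variation $\delta$ of $P$ after $C(d,\beta,\kappa')N\log(N/\delta)$ updates, from any starting state.*

The hypothesis implies spectral independence, and the bounds on $h$ and $J$ imply marginal boundedness. These are the assumptions in [13]. The notation there has a common interaction on all edges and a common field, but the proof uses only these two properties and the Markov property on $H$.

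**Lemma 2 (From bits to a Gaussian).** *Let $|\lambda|\le1+d\beta$ and $C\le n'\le n$. Suppose we have $n'$ i.i.d. signs whose mean is known to be of the form $\tanh\lambda$, or known to be of the form $\lambda$. Without knowing $\lambda$, we can generate a variable within total variation $Ce^{-cn'}+n^{-3}$ of a Gaussian with mean $\lambda$ and known variance at most $C\log n/n'$.*

*Proof.* Put $a=(C\log n)^{-1/2}$. Propose $Z\sim\mathcal N(0,1)$, and reject it if $|aZ|\ge1$. Otherwise, accept it with probability proportional to $e^{a\lambda Z}$, as follows.

If the mean is $\tanh\lambda$, let $p=(1+\tanh\lambda)/2$ and accept with probability

$$p^{(1+aZ)/2}(1-p)^{(1-aZ)/2}=\sqrt{p(1-p)}\,e^{a\lambda Z}.$$

For $0<\alpha<1$, the binomial series gives $1-p^\alpha=\sum_{k\ge1}c_k(1-p)^k$, where $(c_k)$ is a probability vector depending only on $\alpha$. To toss a $p^\alpha$-coin, draw $k$ from $(c_k)$ and test whether a $+1$ occurs among $k$ fresh signs, stopping at the first one. The factor involving $1-p$ is handled symmetrically.

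If the mean is $\lambda$, take a Poisson$(2)$ number of fresh signs $Y$. Turn each into a coin with success probability $(1-aZY)/2$, and accept if none succeeds. This has probability $e^{a\lambda Z-1}$.

In both cases, an accepted value has law $\mathcal N(a\lambda,1)$ conditioned on $|aZ|<1$. The conditioning changes the law by at most $n^{-4}$. The number of signs used per accepted value has a uniform exponential tail. We thus obtain $\lfloor cn'\rfloor$ values except with probability $Ce^{-cn'}$. Average them and divide by $a$. ∎

**Lemma 3 (Blocks).** *Let $\beta>\beta_c$. There is $\rho\in(0,1)$ with the following property. For each small fixed $\epsilon_0>0$ and each $t\ge2$, there is a zero-field Ising model with $\operatorname{poly}(t)$ vertices, maximum degree at most $d$, and couplings bounded by $\beta$. It has $t$ pairwise non-adjacent terminals, each of degree between $1$ and $d-1$, whose joint law is*

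$$\tfrac12\big(Q(\tau)+Q(-\tau)\big)e^{\xi(\tau)},\qquad Q(\tau)=\prod_{i=1}^t\frac{1+\rho\tau_i}2,$$

*where $|\xi|\le\epsilon_0$ and $\xi(-\tau)=\xi(\tau)$.*

*Proof.* Apply [20, Definitions 6–7 and Lemma 9] to the zero-field antiferromagnetic model with a rational coupling strength in $(\beta_c,\beta]$. That result gives constants $0<q^-<q^+<1$ and, for each $\epsilon>0$, a bipartite graph of size $\operatorname{poly}(t,1/\epsilon)$ and maximum degree at most $d$. The graph has $t$ terminals of degree at most $d-1$ on each side. It has two phases, each of probability at least $(1-\epsilon)/2$. Given the phase $\pm$, the law of the terminals on the first side is pointwise within a factor $1\pm\epsilon$ of $\mathrm{Bernoulli}(q^\pm)^{\otimes t}$.

Keep only the terminals on that side. Their law is invariant under flipping all spins. Letting $t\to\infty$ therefore shows that $q^++q^-=1$. Take $\rho=q^+-q^-$ and $\epsilon$ small. The same invariance makes $\xi$ even. For small $\epsilon_0$ the terminals are positively correlated, so none is isolated. ∎

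**Lemma 4 (Exact parity connector).** *For every $\beta>0$, three terminals can be joined through seven new vertices of degree three, using one new edge at each terminal, so that summing out the new spins gives a factor proportional to $1+\lambda\tau_1\tau_2\tau_3$ with $\lambda\in(0,1)$. All couplings are bounded by $\beta$, and all fields by $1$.*

*Proof.* Introduce spins $a_1,a_2,a_3$. Join each of them, with coupling $\alpha$, to a center of field $1$. Summing out the center gives

$$2\cosh\Big(1+\alpha\sum_ia_i\Big)=\exp\Big(c_0+c_1\sum_ia_i+c_2\sum_{i<k}a_ia_k+c_3a_1a_2a_3\Big).$$

As $\alpha\to0$, we have $c_1,c_2\to0$ and $c_3=\alpha^3(\log\cosh)'''(1)+O(\alpha^4)$. Thus $c_3>0$ for small $\alpha<0$. Cancel $c_1$ with fields on the $a_i$.

Next, join each $a_i$, with coupling $\beta$, to its own vertex of a zero-field triangle with couplings $J$. By symmetry, summing out the triangle gives a factor proportional to $\exp(c_2'(J)\sum_{i<k}a_ia_k)$. The function $c_2'$ is continuous and has the sign of $J$. For small $\alpha$, we can therefore choose $|J|\le\beta$ with $c_2'(J)=-c_2$.

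The remaining weight is proportional to $1+\tanh(c_3)\,a_1a_2a_3$. Finally, join $a_i$ to $\tau_i$ with coupling $\beta$ and sum out the $a_i$. This gives the claim with $\lambda=\tanh(c_3)\tanh^3\beta$. ∎
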